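# A Short Convergence Proof for Robust Matrix Factorization with Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—The RMF-NP algorithm of Yao factorizes a corrupted matrix by minimizing a sequence of convex surrogates. Its main guarantee is that every accumulation point of the iterates is a Clarke critical point. However, the original proof needs bounded iterates, sufficient decrease, two subdifferential computations and a limit of subdifferentials. In this paper, we prove the theorem with one scalar identity and a count. The identity shows that the surrogate exceeds the objective by a nonnegative amount of smaller order than the step. By the definition of the Clarke derivative, every iterate near a noncritical point then lowers the objective by a fixed amount, which can happen only finitely often. The proof uses no subdifferential calculus, no convexity of the surrogate and no limit along the iterates. It also removes two assumptions from the theorem.

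**Index Terms**—Robust matrix factorization, Nonconvex loss, Majorization minimization, Clarke critical point

## I. INTRODUCTION

Low-rank factorization is a standard way to model partially observed data, such as the ratings in a recommender system [1]. When some observations are outliers, the $\ell_1$-loss is preferred to the square loss, and the resulting problem can be solved by the RMF-MM algorithm [2]. Yao [3] extended this approach to concave penalties of the absolute residuals. The main theorem on the resulting RMF-NP algorithm [3, Theorem III.9] states that all its accumulation points are critical. The theorem reappears as [4, Theorem 3.6].

However, the proof in [3] is indirect. It bounds the iterates, bounds the surrogate's curvature from below, derives sufficient decrease, and concludes that the steps vanish. It then computes and matches the subdifferentials of the objective and the surrogate. Finally, it passes these sets to the limit. This last step needs further justification, since subdifferentials are discontinuous at zero residuals.

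Another option is the general theory of majorization minimization (MM). Mairal's first-order surrogates [5] must differ from the objective by a smooth function, which fails here in general. The analysis of Xu et al. [6] uses strong convexity and bounded iterates. That of Drusvyatskiy, Ioffe and Lewis [7, Corollary 3.3] uses vanishing steps and Ekeland's principle. The shortest existing route known to us is through Razaviyayn, Hong and Luo [8, Theorem 1]. It still takes a limit of surrogates, matches directional derivatives, and reaches Clarke criticality through another notion of stationarity.

We avoid these steps as follows. First, we write the gap between surrogate and objective as a sum of nonnegative terms, from which both its sign and its size can be read. Second, we use the fact that a negative Clarke derivative already provides descent on a whole neighborhood. It then remains to count the iterates in that neighborhood.

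The principle that a locally uniform decrease excludes accumulation is due to Polak [9]. The upper bound on the objective is from [2], [3], and a two-sided bound for the $\ell_1$-loss is in [6, Proposition 2]. Controlling a model through its error in value is the viewpoint of [7], and error estimates with a moving base point appear in the strict models of [10]. Our contribution is the short proof obtained by combining these ideas.

**Notation:** For a pair of matrices $Z=(U,V)$, we write $\|Z\|^2=\|U\|_F^2+\|V\|_F^2$. The rows of $U,V,P,Q$ are $u_i,v_j,p_i,q_j$, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. The symbol $\odot$ is the entrywise product, and $\|X\|_1=\sum_{i,j}|X_{ij}|$.

## II. REVIEW: RMF-NP ALGORITHM

Fix a data matrix $M\in\mathbb R^{m\times n}$, weights $W_{ij}\ge0$, a parameter $\lambda\ge0$ and a penalty $\phi$. For $Z=(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$, let $C(Z)=M-UV^\top$ be the residual. The problem is

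$$
\min_Z\; H(Z)\equiv\sum_{i,j}W_{ij}\,\phi(|C_{ij}(Z)|)+\frac\lambda2\|Z\|^2. \tag{1}
$$

Given a base point $Z$ and a step $D=(P,Q)$, put

$$
a_{ij}=|C_{ij}(Z)|,\qquad w_{ij}=W_{ij}\phi'(a_{ij}),\qquad L(D)=C(Z)-PV^\top-UQ^\top .
$$

Let $\Lambda_r$ and $\Lambda_c$ be the diagonal matrices containing the square roots of the row sums and column sums of $w$. The surrogate of [3] is

$$
\begin{aligned}
F_Z(D)\equiv{}&\|w\odot L(D)\|_1+\frac12\|\Lambda_rP\|_F^2+\frac12\|\Lambda_cQ\|_F^2\\
&+\frac\lambda2\|Z+D\|^2+\sum_{i,j}\big(W_{ij}\phi(a_{ij})-w_{ij}a_{ij}\big).
\end{aligned} \tag{2}
$$

**Algorithm 1** RMF-NP [3].

1. Choose any $Z_1$.
2. For $k=1,2,\dots$, take $D_k\in\arg\min_D F_{Z_k}(D)$ and set $Z_{k+1}=Z_k+D_k$.

In [3], the minimizer is computed from a dual problem. Appendix A verifies that this gives the step above, and corrects misprints in the formulas of [3]. No result of [3] is used in our proofs.

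## III. PROPOSED PROOF

Section III-A states the assumption. Section III-B bounds the gap between (2) and (1), and Section III-C deduces the theorem. Section III-D recovers the auxiliary guarantees of [3]. The proofs are in Appendix B.

### A. Nonconvex Loss

**Assumption 1.** *The function $\phi:[0,\infty)\to\mathbb R$ is concave, nondecreasing and continuously differentiable (from the right at $0$).*

In [3], $\phi$ must also be strictly increasing, and $W$ must have no zero row or column. We need neither condition. In particular, the MCP and SCAD penalties are covered without the modification in [3, Appendix A].

Under Assumption 1, $H$ is locally Lipschitz and bounded below by $\phi(0)\sum_{i,j}W_{ij}$. Algorithm 1 is well defined, since $F_Z$ is continuous and grows quadratically in those rows of $P$ and $Q$ on which it depends.

### B. Bounding the Surrogate Gap

We first distribute the terms containing $\Lambda_r$ and $\Lambda_c$ over the entries. With

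$$
e_{ij}=|L_{ij}(D)|+\tfrac12\big(\|p_i\|^2+\|q_j\|^2\big),
$$

definition (2) reads

$$
F_Z(D)=\sum_{i,j}W_{ij}\big[\phi(a_{ij})+\phi'(a_{ij})(e_{ij}-a_{ij})\big]+\frac\lambda2\|Z+D\|^2. \tag{3}
$$

Thus $F_Z(0)=H(Z)$, and comparing (3) with (1) is a scalar problem.

**Proposition III.1.** *The gap $F_Z(D)-H(Z+D)$ is nonnegative for all $Z$ and $D$. For every $Z_*$, it is $o(\|D\|)$ as $(Z,D)\to(Z_*,0)$.*

### C. Convergence Analysis

The base point in Proposition III.1 is allowed to move, just as it is in Clarke's definition.

**Definition III.1.** [11] The Clarke derivative of $H$ at $Z_*$ along $D$ is

$$
H^\circ(Z_*,D)=\limsup_{Z\to Z_*,\;t\downarrow0}\frac{H(Z+tD)-H(Z)}{t}.
$$

The point $Z_*$ is *critical* if $H^\circ(Z_*,D)\ge0$ for all $D$. By definition, this says that $0$ lies in the Clarke subdifferential of $H$ at $Z_*$.

We can therefore substitute the surrogate into this quotient without changing the limit superior. This gives the main theorem.

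**Theorem III.2.** *Let Assumption 1 hold, let $\lambda\ge0$, and let $\{Z_k\}$ be generated by Algorithm 1. Every noncritical point of (1) has a neighborhood that contains $Z_k$ for only finitely many $k$. Hence every accumulation point of $\{Z_k\}$ is critical.*

### D. Sufficient Decrease and Boundedness

The proof of Theorem III.2 does not use the properties in [3, Proposition III.6]. We include them so that all the convergence guarantees of [3] are recovered. The boundedness argument in [3] uses coercivity of $H$, which requires $\lambda>0$, and we state this condition explicitly.

**Proposition III.3.** *Let Assumption 1 hold, write $D_k=(P_k,Q_k)$, and let $\Lambda_r^k,\Lambda_c^k$ be formed at $Z_k$. Then*

$$
H(Z_k)-H(Z_{k+1})\ge\frac12\|\Lambda_r^kP_k\|_F^2+\frac12\|\Lambda_c^kQ_k\|_F^2+\frac\lambda2\|D_k\|^2. \tag{4}
$$

*If $\lambda>0$, the following also hold.*

(a) *The sequence $\{Z_k\}$ is bounded, and so has an accumulation point.*

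(b) *$Z_{k+1}-Z_k\to0$.*

(c) *If $\phi$ is strictly increasing and $W$ has no zero row or column, the diagonal entries of $\Lambda_r^k$ and $\Lambda_c^k$ have a positive lower bound independent of $k$.*

## IV. COMPARISON WITH EXISTING PROOFS

We compare with the original proof and with the route through [8, Theorem 1]. That theorem assumes that the surrogate

- equals the objective at the base point,
- bounds the objective from above,
- has the same directional derivatives as the objective at the base point, and
- is jointly continuous in its argument and the base point.

These conditions do hold for (2), but must be verified. The proof in [8] then chains inequalities along a subsequence and takes a limit, which shows that an accumulation point minimizes its own surrogate. Differentiating gives directional stationarity, and this implies Clarke criticality. Table I lists what each complete proof contains.

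**TABLE I.** Steps used to prove that accumulation points are critical.

| Step | Proof in [3] | Route through [8] | Proposed |
|---|---|---|---|
| Upper bound on the objective | yes | yes | identity (7) |
| First-order agreement | subdifferentials | directional derivatives | the same identity |
| Bounded iterates and curvature bound | yes | no | no |
| Sufficient decrease and vanishing steps | yes | no | no |
| Limit of surrogates or their subdifferentials | yes | yes | no |
| First-order optimality condition for a surrogate | yes | yes | no |
| Conversion between notions of stationarity | no | yes | no |
| Count of iterates in a neighborhood | no | no | yes |

The saving over [8] is smaller than that over [3], as the argument of [8] is already short. That argument also yields directional stationarity, which the theorem does not ask for. Our saving comes from letting the base point move in Proposition III.1. This costs only the continuity of $\phi'$, which the route through [8] needs as well. After that, the algorithm enters only through a comparison of its step with two trial steps: zero and one fixed descent step.

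## V. CONCLUSION

We proved that the accumulation points of RMF-NP are Clarke critical, under weaker assumptions than those of [3]. One identity controls the surrogate gap from both sides, and Clarke's definition turns this into a fixed decrease near each noncritical point. As in [3], the conclusion concerns accumulation points, and convergence of the whole sequence is not claimed.

## APPENDIX A: DISCUSSION ON THE STATEMENT OF THE ALGORITHM

### A. The Weights

The weights printed in [3] evaluate $\phi'$ at the entries of $UV^\top$, and the constant term is formed in the same way. The absolute residuals are intended, as both the upper bound and the subdifferential comparison in [3] require them.

The theorem is false without this correction. Take $m=n=r=1$, $W=1$, $M=3$, $\lambda=1/2$, $\phi(\alpha)=\log(1+\alpha)$ and $U=V=1$. With the printed weight $\phi'(1)=1/2$, the surrogate is strictly convex and has zero gradient at $D=0$, so the iterates never move. Yet $\partial H/\partial U=-\phi'(2)+\lambda=1/6\neq0$.

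### B. The Dual Step

Let $\Gamma_r=\lambda I+\Lambda_r^2$ and $\Gamma_c=\lambda I+\Lambda_c^2$. These are invertible if $\lambda>0$ or if the assumptions of [3] hold. For $G$ in the box $|G_{ij}|\le w_{ij}$, let $F^G$ be (2) with its first term replaced by $\langle G,L(D)\rangle$. Then $F^G\le F_Z$, and the quadratic $F^G$ is minimized at

$$
D_G=\big(\Gamma_r^{-1}(GV-\lambda U),\;\Gamma_c^{-1}(G^\top U-\lambda V)\big).
$$

This is the recovery formula of [3]. Up to a constant, $F^G(D_G)$ equals

$$
\langle G,C(Z)\rangle-\frac12\|\Gamma_r^{-1/2}(GV-\lambda U)\|_F^2-\frac12\|\Gamma_c^{-1/2}(G^\top U-\lambda V)\|_F^2, \tag{5}
$$

and the dual problem maximizes (5) over the box. (The dual printed in [3] has $M$ in place of $C(Z)$ and a differently scaled box. We use the actual dual of the surrogate.)

The gradient of (5) is $L(D_G)$. Hence a maximizer $G$ also maximizes $\langle\,\cdot\,,L(D_G)\rangle$ over the box, which means that $\langle G,L(D_G)\rangle=\|w\odot L(D_G)\|_1$. For every $D$, it follows that

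$$
F_Z(D_G)=F^G(D_G)\le F^G(D)\le F_Z(D).
$$

Thus $D_G$ is the step of Algorithm 1.

## APPENDIX B: PROOFS

### A. Proposition III.1

*Proof.* Fix $(i,j)$, and write $a=a_{ij}$, $e=e_{ij}$ and $b=|C_{ij}(Z+D)|=|L_{ij}(D)-\langle p_i,q_j\rangle|$. Since $|\langle p_i,q_j\rangle|\le\frac12(\|p_i\|^2+\|q_j\|^2)$, the triangle inequality gives

$$
0\le e-b\le\|D\|^2. \tag{6}
$$

By the mean value theorem, $\phi(b)-\phi(a)=\phi'(\xi)(b-a)$ for some $\xi$ between $a$ and $b$. So, by (3), the entry $(i,j)$ contributes to the gap $W_{ij}$ times

$$
\phi(a)+\phi'(a)(e-a)-\phi(b)=\phi'(a)(e-b)+\big(\phi'(a)-\phi'(\xi)\big)(b-a). \tag{7}
$$

Both terms on the right are nonnegative, by (6) and because $\phi'$ is nonnegative and nonincreasing.

Now let $(Z,D)\to(Z_*,0)$. The first term is $O(\|D\|^2)$ by (6). In the second, $b-a=O(\|D\|)$ because $C_{ij}$ is a polynomial, and $\phi'(a)-\phi'(\xi)\to0$ because $a$ and $\xi$ both tend to $|C_{ij}(Z_*)|$. Summing over the entries completes the proof. ∎

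### B. Theorem III.2

*Proof.* The gap is nonnegative and $D_k$ is a minimizer, so

$$
H(Z_{k+1})\le F_{Z_k}(D_k)\le F_{Z_k}(D)\qquad\text{for all }D. \tag{8}
$$

Taking $D=0$ shows that no iteration increases $H$.

Let $Z_*$ be noncritical, and choose $D$ and $\varepsilon>0$ with $H^\circ(Z_*,D)<-\varepsilon$. By Proposition III.1,

$$
\limsup_{Z\to Z_*,\;t\downarrow0}\frac{F_Z(tD)-H(Z)}{t}=H^\circ(Z_*,D)<-\varepsilon .
$$

Hence there are a fixed $t>0$ and a neighborhood $N$ of $Z_*$ such that $F_Z(tD)\le H(Z)-\varepsilon t$ for all $Z\in N$. By (8), every iteration with $Z_k\in N$ lowers $H$ by at least $\varepsilon t$. There are at most $(H(Z_1)-\inf H)/(\varepsilon t)<\infty$ such iterations. ∎

### C. Proposition III.3

*Proof.* Write $F=F_{Z_k}$, and let $\rho$ be the quadratic form whose value at $D_k$ is the right side of (4). By (2), $F-\rho$ is convex. Thus, for $0<s<1$,

$$
F(D_k)\le F(sD_k)\le sF(D_k)+(1-s)F(0)-s(1-s)\rho(D_k).
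$$

Rearranging, dividing by $1-s$ and letting $s\uparrow1$ gives $F(0)-F(D_k)\ge\rho(D_k)$. Since $F(0)=H(Z_k)$ and $F(D_k)\ge H(Z_{k+1})$, this proves (4). Now let $\lambda>0$.

*Conclusion (a).* As $H(Z_k)\le H(Z_1)$, we have $\frac\lambda2\|Z_k\|^2\le H(Z_1)-\phi(0)\sum_{i,j}W_{ij}$.

*Conclusion (b).* Summing (4) gives $\frac\lambda2\sum_k\|D_k\|^2\le H(Z_1)-\inf H$.

*Conclusion (c).* By (a), there is an $R$ with $|C_{ij}(Z_k)|\le R$ for all $i,j,k$. Concavity and strict monotonicity give $\phi'(R)\ge\phi(R+1)-\phi(R)>0$. At every iteration, $w_{ij}\ge\phi'(R)W_{ij}$. The claim follows because all row and column sums of $W$ are positive. ∎
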